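# When Does Order Mean Cycles? A Bertrand Theorem for Game Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract**

Learning in zero-sum networks is recurrent, and in some small or highly symmetric networks it is periodic. The known proofs of periodicity reduce the dynamics to a plane. We show that there is no other mechanism. Consider a network constant-sum game whose charges have one sign. Its agents run replicator dynamics, or any mixture of Follow-the-Regularized-Leader dynamics from a broad class. Periodic orbits fill a set of positive measure if and only if the game has an interior equilibrium and its centered payoff matrix has rank two. The theorem holds for any number of agents and actions, with no genericity assumption, and it yields an explicit list of the games that cycle. The obstruction is a third-order term in a partition function, which for replicator dynamics with a unique equilibrium is a positive multiple of $\zeta(3)$.

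## 1. Introduction

Learning algorithms that are trained against each other often fail to settle. In zero-sum networks with an interior equilibrium, Follow-the-Regularized-Leader (FTRL) is Poincaré recurrent (Mertikopoulos et al., 2018), and simulations show that the motion can be chaotic (Sato et al., 2002). Nagarajan, Balduzzi & Piliouras (2020), henceforth NBP, propose to control this motion through conservation laws, with cycles as the ideal outcome. They prove periodicity for symmetric networks with two layers and two actions per agent. Their proposal leads to the question of this paper: *Which games cycle?*

Several sufficient conditions are known. They cover certain triangles of agents (Nagarajan et al., 2018), certain team games (Piliouras & Schulman, 2018), and single populations with three strategies (Boone & Piliouras, 2019) or four (Yin et al., 2026). Each relies on low dimension, and we know of no converse. In mechanics the corresponding question has exceptional answers, the harmonic oscillator and the Kepler problem (Bertrand, 1873). A designer can tune payoffs, charges and regularizers, so neither a generic argument nor a chaotic example rules out such an exception among games.

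**Our approach.** If periodic orbits have positive measure, analyticity makes every orbit periodic, with a period determined by phase volume. At high energy, a typical orbit collects entropy only during a bounded number of switches between actions, and each switch contributes a fixed amount. This forces a coefficient of the partition function to vanish. We show that the coefficient is positive. Games with many equilibria are first reduced to subgames, and a billiard argument excludes the degenerate cases.

We borrow the Hamiltonian view of learning (Hofbauer, 1996; Bailey & Piliouras, 2019) and its piecewise linear limit (Ostrovski & van Strien, 2011). The idea that zeta values measure the error of such a limit comes from mirror symmetry (Abouzaid et al., 2020).

**Our setting.** We use NBP's network constant-sum games with charges, on arbitrary graphs. Each agent has her own steep analytic regularizer, subject to a growth condition that entropy satisfies.

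**Our results.** With charges of one sign, a game cycles exactly when it has an interior equilibrium and rank two (Theorem 1). Sufficiency is elementary, and necessity is our contribution. With charges of both signs, a game with a unique interior equilibrium never cycles (Theorem 8). Finally, we list the cycling games with charges of one sign (Theorem 9). NBP's two-action layered networks cycle with two or three layers and never with more (Corollary 10).

## 2. Preliminaries

### 2.1. Network Games with Charges

Agent $i$ has $k_i\ge2$ actions, a mixed strategy $x_i$, and payoff vector $(Ax)_i=\sum_jA^{ij}x_j$. The game is *constant-sum with charges* $\lambda_i\neq0$ if each matrix $\lambda_iA^{ij}+\lambda_j(A^{ji})^\top$ has constant entries. Constants do not affect learning, so we assume that $\Lambda A$ is skew-symmetric, where $\Lambda$ multiplies block $i$ by $\lambda_i$.

Let $Y=\{y:\sum_ay_{ia}=0\text{ for all }i\}$, of dimension $d=\sum_i(k_i-1)$, and let $P$ be the orthogonal projection onto $Y$.

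**Definition 1.** The *rank* of the game is the rank of the centered matrix $\bar A=PAP$. It is even, and we denote it by $2n$.

The interior Nash equilibria are the fully mixed points of the polytope $\mathcal E$ of profiles with $PAx=0$. When they exist, they form a set of codimension $2n$.

### 2.2. Follow the Regularized Leader

**Definition 2.** A regularizer $h(x)=\sum_a\theta(x_a)$ is *admissible* if $\theta$ is continuous on $[0,1]$, analytic with $\theta''>0$ on $(0,1]$, and
$$\theta'(t)\to-\infty,\qquad\theta''(t)\to\infty,\qquad t^{1/3}\theta'(t)\to0\qquad(t\to0).$$

Examples are $\theta=t\log t$, which gives replicator dynamics, the Tsallis regularizers $\theta=t-t^q$ with $2/3<q<1$, and their positive multiples. All regularizers below are admissible. We normalize $\theta(0)=\theta(1)=0$.

Let $h_i^*$ be the convex conjugate of $h_i$ on the simplex. FTRL is the system
$$\dot y=PAx,\qquad x_i=\nabla h_i^*(y_i),\qquad y\in Y.$$
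The strategy is determined by $\theta_i'(x_{ia})-\theta_i'(x_{ib})=y_{ia}-y_{ib}$. Thus $y\mapsto x$ is an analytic diffeomorphism onto the fully mixed profiles, and the flow $\varphi_t$ is analytic with bounded speed. We say that the game **cycles** if its nonconstant periodic orbits fill a set of positive Lebesgue measure.

We record some facts about a single agent. Differentiating the equations for $x$ gives
$$\eta^\top\nabla^2h^*(y)\,\eta=\min_{u\in\mathbb R}\sum_a\frac{(\eta_a-u)^2}{\theta''(x_a)}.\tag{1}$$
The *gap* of action $b$ is $g_b=\max_ay_a-y_b$. Define $\chi(g)$ by $\theta'(1-\chi)-\theta'(\chi)=g$, and put $\psi(g)=\int_g^\infty\chi$. Let $a$ be a leading action and $b\ne a$. Since $x_a\le1-x_b$, Definition 2 gives
$$x_b\le\chi(g_b),\qquad\chi(g)=o(g^{-3}),\qquad\psi(g)=o(g^{-2}).\tag{2}$$

*Deleting* $b$ means sending $y_b$ to $-\infty$. This lowers $h^*$ by at most $\psi(g_b)$, with equality if there are only two actions. It raises all other probabilities, so it moves $x$ by at most $2\chi(g_b)$ in $\ell^1$. In particular,
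$$\max_{b\ne a}\psi(g_b)\le h^*(y)-y_a\le\sum_{b\ne a}\psi(g_b).\tag{3}$$

### 2.3. Hamiltonian Form

Let $x^*$ be an interior equilibrium. NBP's conservation law is
$$\mathcal H(y)=\sum_i\lambda_i\big(h_i^*(y_i)-\langle y_i,x_i^*\rangle\big).$$
We have $\dot y=\bar A\Lambda^{-1}\nabla\mathcal H$, and $\bar A\Lambda^{-1}$ is skew-symmetric. Its image $L$ has dimension $2n$. The translates of $L$, called *leaves*, are invariant.

On $L$ define the linear forms $\ell_{ia}(z)=z_{ia}-\langle z_i,x_i^*\rangle$. In suitable linear coordinates on $L$, the motion on the leaf $Pc+L$ is
$$\dot z=J\nabla H_c(z),\qquad H_c(z)=\sum_i\lambda_ih_i^*\big(c_i+\ell_i(z)\big),$$
where $J$ is the standard symplectic matrix.

A *well* is a smooth function that tends to infinity and has positive definite Hessian everywhere. When the charges have one sign we take them positive, and then every $H_c$ is a well. For a well $H$, write $V(E)=\operatorname{vol}\{H\le E\}$. By the Brunn–Minkowski inequality, $V^{1/2n}$ is concave on $[\min H,\infty)$.

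We use two classical identities. The *area* of an orbit with period $T$, not necessarily minimal, is $\Omega=\frac12\int_0^Tz\cdot\nabla H\,dt$. For a smooth family of closed orbits of Hamiltonians $H_\sigma$ with energies $E_\sigma$, integration by parts gives
$$\partial_\sigma\Omega=T\,\partial_\sigma E-\int_0^T\partial_\sigma H\,dt.\tag{4}$$
Let $\langle\cdot\rangle_E$ denote the mean for the invariant Liouville probability measure on a level $\{H=E\}$ of a well. For fixed vectors $w,w'$, the divergence theorem gives
$$\big\langle(w\cdot z)(w'\cdot\nabla H)\big\rangle_E=(w\cdot w')\,V/V'.\tag{5}$$

## 3. Periodic Orbits and Phase Volume

**Theorem 1.** *Let agents use FTRL with admissible regularizers in a network constant-sum game whose charges have one sign. The game cycles if and only if it has an interior Nash equilibrium and rank two. In that case every orbit is periodic or stationary.*

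The proof occupies this section and the next. Charges are positive unless stated otherwise.

### 3.1. From Positive Measure to Every Orbit

**Definition 3.** For $\kappa>0$, a well on $\mathbb R^{2n}$ is *$\kappa$-periodic* if every orbit of energy $E>\min H$ has $T(E)=\kappa\,(V^{1/n})'(E)$ as a period.

The following lemmas adapt the period–energy theorem (Gordon, 1969) and the volume formula for circle actions (Duistermaat & Heckman, 1982). Rigidity of frequencies, as in part (c), also appears in Benedetti et al. (2026).

**Lemma 2.** *Let $H$ be a $\kappa$-periodic well with minimum $E_0$ at $z_0$.*

*(a) Every orbit of energy $E$ has area $\Omega=\kappa V^{1/n}$, and $T=\Omega'\le2\Omega/(E-E_0)$.*

*(b) A well that is a locally uniform limit of $\kappa$-periodic wells is $\kappa$-periodic.*

*(c) The number $\kappa^n/n!$ is an integer. It bounds the ratio of any two frequencies $\omega_j$, where $\pm\mathrm i\omega_j$ are the eigenvalues of $J\nabla^2H(z_0)$.*

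*Proof.* (a) By (4), the area is constant on each level. By (5), it equals $nTV/V'=\kappa V^{1/n}$. The bound follows from concavity of $\sqrt\Omega$.

(b) By convexity the gradients converge locally uniformly, and hence so do the flows. The volumes converge, and by concavity of $V^{1/2n}$ so do their derivatives.

(c) Apply (b) to $\varepsilon^{-2}(H(z_0+\varepsilon z)-E_0)$. The quadratic limit has $V(E)=(2\pi E)^n/(n!\prod\omega_j)$. Hence the numbers $\omega_jT/2\pi$ are positive integers with product $\kappa^n/n!$. ∎

**Lemma 3.** *Suppose that a game with an interior equilibrium and arbitrary charges cycles. Then some open set without rest points carries an analytic function $\tau>0$ with $\varphi_{\tau(y)}(y)=y$. There $\tau$ and $\Omega$ depend only on the leaf and the energy, and $\partial_E\Omega=\tau$.*

*Proof.* Let $y_0$ have period $t_0$ and velocity $w\ne0$. Near $(y_0,t_0)$, the equation $(\varphi_t(y)-y)\cdot w=0$ defines an analytic graph $t=\tau(y)$ over a ball. Countably many such graphs cover all pairs $(y_0,t_0)$. Over one of these balls, the analytic map $\varphi_{\tau(y)}(y)-y$ vanishes on a set of positive measure, and therefore identically.

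By (4), $d\Omega=\tau\,d\mathcal H$ along leaves. Now shrink to a coordinate box whose coordinates include $\mathcal H$ and the leaf parameters. ∎

**Lemma 4.** *If a game with an interior equilibrium and positive charges cycles, then all the wells $H_c$ are $\kappa$-periodic with one and the same $\kappa$.*

*Proof.* Fix a leaf meeting the box of Lemma 3. For $E$ in an interval, $\varphi_{\tau(E)}$ is the identity on an open part of the connected analytic manifold $\{H_c=E\}$, and hence on all of it. By (4) and (5), $\Omega=n\tau V/V'$. Since $\tau=\Omega'$, we get $\Omega=\kappa(c)V^{1/n}$.

Polar coordinates about the minimizer show that $V$ is jointly analytic in $(E,c)$ for $E>\min H_c$. So the identity $\varphi_T(z)=z$, with $T=\kappa(c)(V^{1/n})'$, continues to the leaf minus its minimizer. By Lemma 2(c), the continuous function $\kappa(c)$ is constant on the box. The same identity therefore continues to the complement of the rest points in $Y$, which is connected. ∎

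### 3.2. The Entropy of a Long Cycle

Let $v\in\mathcal E$, possibly on the boundary. Call an action *used* if $v_{ia}>0$. Since $\Lambda(v-x^*)$ is orthogonal to $L$, we have $\sum_{i,a}\lambda_iv_{ia}\ell_{ia}=0$. Replacing $\ell_{ia}$ by $\ell_{ia}-\sum_bv_{ib}\ell_{ib}$ therefore leaves every $H_c$ unchanged. We make this replacement whenever $v$ is fixed.

Let $N(v)\subseteq L$ be the common kernel of the forms of the used actions. Let $H^R$ be the well $H_c$ with $c_{ia}=0$ for used actions and $c_{ia}=-R$ otherwise. As $R\to\infty$, it decreases to
$$G_v(z)=\sum_i\lambda_ih_i^*\big((\ell_{ia}(z))_{a\text{ used}}\big).$$
By (1) and (3), $G_v$ is a well on $L/N(v)$.

If $v$ is a vertex of $\mathcal E$, fix one used action $a_i$ for each agent. The forms $\ell_{ia_i}-\ell_{ib}$, with $b\ne a_i$ used, are then linearly independent. Indeed, a linear relation would let $v$ move in two opposite directions within $\mathcal E$.

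**Lemma 5.** *Let $n\ge2$ and $N(v)=0$. Suppose that $v$ is a vertex of $\mathcal E$ or the midpoint of two pure profiles. Then $G=G_v$ is not $\kappa$-periodic.*

*Proof.* Only used actions appear in this proof. Discard the agents whose forms all vanish, since they contribute constants. Each remaining agent has distinct forms. Put
$$M=\sum_i\lambda_i\max_a\ell_{ia},\qquad\Phi=G-M,\qquad S=G-z\cdot\nabla G=-\sum_i\lambda_ih_i(x_i).$$
Then $M(z)\asymp|z|$, while $\Phi$ and the *entropy* $S$ are bounded and nonnegative. Assume that $G$ is $\kappa$-periodic. We estimate
$$W(\beta)=\beta^{2n}\int_Le^{-\beta G}\,dz$$
as $\beta\downarrow0$ in two incompatible ways.

*Step 1: some orbit avoids simultaneous switches.* Call the hyperplanes $\{\ell_{ia}=\ell_{ib}\}$ *walls*, and let $\Gamma$ be the union of the intersections of distinct walls. Let $E$ be large. On $\{G=E\}$ we have $|z|\asymp E$ and $z\cdot\nabla G=E+O(1)$. In polar coordinates, Liouville measure has density proportional to $|z|^{2n}/(z\cdot\nabla G)$. It is therefore comparable to the uniform measure on directions, uniformly in $E$.

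The $2\eta E$-neighborhood of $\Gamma$ thus has measure $O(\eta^2)$. The speed is bounded, and $T=O(E)$ by Lemma 2(a). An orbit that comes within $\eta E$ of $\Gamma$ therefore spends a fraction at least $\mathrm{const}\cdot\eta$ of its time in that neighborhood. By invariance, such orbits have measure $O(\eta)$.

Fix a small $\eta$, and then a much smaller $\delta$. For every large $E$ we obtain an orbit that is never within $3\delta E$ of two walls at once. We may start it farther than $\delta E$ from every wall, because this excludes only a set of measure $O(\delta)$.

*Step 2: the entropy of this orbit is quantized.* By (2) and $|z|=O(E)$, deleting actions with gaps of order $E$ changes $\nabla G$ by $o(E^{-3})$ and $S$ by $o(E^{-2})$. So $S=o(E^{-2})$ at distance at least $\delta E/2$ from all walls. These times contribute $o(1/E)$ to $\int_0^TS\,dt$.

Consider a maximal time interval spent in a slab $|u|<\delta E$, where $u$ is the signed distance to a wall. During it the orbit stays on fixed sides of all other walls. Keep the actions that lead at the projection of $z$ onto the wall. The others have gaps of order $E$, and we delete them.

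The kept forms of each agent differ by multiples of $u$. So $G$ becomes $m(z)+f(u)$ with $m$ linear, and $S$ becomes $s(u)=f(u)-uf'(u)$. By (2), $s(u)=o(u^{-2})$ as $|u|\to\infty$. Only finitely many pairs $(m,f)$ occur. Since $\nabla u\cdot J\nabla u=0$,
$$\dot u=\nu+o(E^{-3}),\qquad\nu=\nabla u\cdot J\nabla m.$$

If $\nu=0$, then $|u|\ge\delta E/2$ throughout the interval, and we have already counted it. If $\nu\ne0$, the orbit crosses the slab, and the interval contributes
$$\frac1{|\nu|}\int_{\mathbb R}s(u)\,du+o(1/E).$$
Each crossing takes time of order $E$, so the number of crossings is bounded. Hence $\int_0^TS\,dt$ is within $o(1/E)$ of a fixed finite set.

*Step 3: $W$ has no cubic term.* By Lemma 2(a), $\int_0^TS\,dt=E\Omega'-2\Omega$. This is continuous in $E$, so it equals $\sigma+o(1/E)$ for one constant $\sigma$. Integrating $(\Omega/E^2)'$ gives $\Omega=CE^2-\sigma/2+o(1/E)$. Therefore
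$$V(E)=(\Omega/\kappa)^n=C_0E^{2n}+C_2E^{2n-2}+o(E^{2n-3}).$$
Now $W=\beta^{2n+1}\int_0^\infty e^{-\beta E}V(E)\,dE$. Because $2n-3>0$, we conclude that
$$W(\beta)=W_0+W_2\beta^2+o(\beta^3).\tag{6}$$

*Step 4: $W$ has a positive cubic correction.* Substitute $z=w/\beta$ and put $I_j=\int\Phi(w/\beta)^je^{-M(w)}dw$. Since $\Phi$ is bounded,
$$W=I_0-\beta I_1+\big(\tfrac12+o(1)\big)\beta^2I_2.\tag{7}$$
Restrict the measure $e^{-M}dw$ to the region where $a$ leads for agent $i$. For $b\ne a$, let $\rho_{iab}$ be the resulting density of the gap $g_{ib}$ on $(0,\infty)$. This density is positive, bounded and nonincreasing in both of our cases.

- If $v$ is a vertex, then $M=\sum\lambda_iv_{ib}g_{ib}$. Given the leaders, the remaining gaps are linear coordinates on $L$, so they are independent exponential variables.
- If $v$ is a midpoint, each agent has two opposite forms, so $M$ is even and convex. Then $\rho_{iab}$ is half of an even density, which is log-concave by Prékopa's theorem on marginals.

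Put $D=\sum_i\sum_{a\ne b}\lambda_i\rho_{iab}(0^+)\int_0^\infty\psi_i$. The upper bound in (3) gives $I_1\le\beta D$.

For fixed $U$, the region where two non-leading actions of one agent have gaps below $U\beta$ has measure $O(\beta^2)$. It is empty in the midpoint case. The lower bound in (3), followed by $U\to\infty$, thus gives $I_1=\beta D+o(\beta)$. The same lower bound gives $I_2\ge\mathrm{const}\cdot\beta$, and boundedness of $\Phi$ gives $I_2=O(\beta)$.

By (7), $W=I_0-D\beta^2+o(\beta^2)$, so $W_0=I_0$ and $W_2=-D$. But (7) also gives $W\ge I_0-D\beta^2+\gamma\beta^3$ for some $\gamma>0$ and all small $\beta$. This contradicts (6). ∎

**Remark 1.** For replicator dynamics with a unique interior equilibrium, Dirichlet's integral shows that $\int e^{-\beta\mathcal H}$ is proportional to $\prod_i\big(\prod_a\Gamma(\beta\lambda_ix^*_{ia})\big)/\Gamma(\beta\lambda_i)$, with $\Gamma$ here the Gamma function. The coefficient of $\beta^3$ in $W/W_0$ is then
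$$\frac{\zeta(3)}3\sum_i\lambda_i^3\Big(1-\sum_a(x^*_{ia})^3\Big)>0.$$
For $n=1$ there is no contradiction, because bounded energies also contribute to $W$ at order $\beta^3$.

## 4. Reduction to Subgames

Lemma 5 needs an equilibrium with $N(v)=0$. Symmetric networks are degenerate, and their extreme equilibria need not have this property. The next two lemmas show that cycling excludes every intermediate kernel. In both, assume that $n\ge2$ and that every $H_c$ is $\kappa$-periodic.

### 4.1. Degenerate Equilibria

Fix $v\in\mathcal E$. Write $N=N(v)$, $r=\dim N$ and $E=\min G_v+2$. For all $R$ beyond some $R_0$ we have $\min H^R\le E-1$. The set $\{H^R\le E\}$ is bounded modulo $N$, uniformly in $R$, because $H^R\ge G_v$. Its diameter is $O(R)$, because $H^R\ge H^0-R\sum_i\lambda_i$. Its volume is therefore $O(R^r)$. By Lemma 2(a), the area and period at energy $E$ satisfy
$$T_R\le2\Omega_R=O(R^{r/n}).\tag{8}$$

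**Lemma 6.** *If $0<r<2n$, then $N$ is Lagrangian: $r=n$ and $Jw\cdot w'=0$ for all $w,w'\in N$.*

*Proof.* For $0<t\le1$, the interior equilibrium $(1-t)v+tx^*$ is the minimizer on its leaf. By (1), the Hessian $B_t$ there converges as $t\to0$ to a matrix $B$ with kernel $N$. Since $N\ne0$, the product of the frequencies tends to zero. By Lemma 2(c), they all tend to zero. They are the singular values of the skew matrix $B_t^{1/2}JB_t^{1/2}$, so $BJB=0$. Thus $JN^\perp\subseteq N$, and $r\ge n$.

The function $H^R(z)$ is jointly convex in $(z,R)$, so $\sqrt{\Omega_R}$ is concave for $R\ge R_0$. By (4), every orbit of energy $E$ satisfies
$$\int_0^{T_R}\sum_{(i,a)\text{ unused}}\lambda_ix_{ia}\,dt=\partial_R\Omega_R\le\frac{2\Omega_R}{R-R_0}.$$
Suppose that $w,w'\in N$ and $Jw\cdot w'=1$. Put $f=Jw\cdot z$ and $g=Jw'\cdot z$. The derivatives $\dot f=w\cdot\nabla H^R$ and $\dot g=w'\cdot\nabla H^R$ involve only unused actions. So $f$ and $g$ have total variation $O(\Omega_R/R)$ over a period, and $\oint f\,dg=O(\Omega_R^2/R^2)$.

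By (5), the mean of $\oint f\,dg$ is $T_RV/V'=\Omega_R/n$. Hence $\Omega_R\ge\mathrm{const}\cdot R^2$, which contradicts (8). So $N$ is isotropic, which also gives $r\le n$. ∎

**Lemma 7.** *For every $v\in\mathcal E$, either $N(v)=0$ or $N(v)=L$.*

*Proof.* Otherwise Lemma 6 gives canonical coordinates $(q,p)$ with $N=\{p=0\}$ and $G_v=G(p)$. For unused actions, let $\alpha_{ia}$ be the restriction of $\ell_{ia}$ to $N$. The polytope $K=\{\xi:\alpha_{ia}(\xi)\le1\text{ for all unused }(i,a)\}$ is bounded, because $H^0$ is a well.

*Step 1: a billiard.* Consider the following Minkowski billiard (Gutkin & Tabachnikov, 2002). A point $\xi\in K$ moves with velocity $\nabla G(p)$, where $G(p)=E$. At a facet $\{\alpha=1\}$, the momentum jumps to the other point $p-\mu\alpha$, $\mu>0$, at which $G=E$.

Call a trajectory *regular* if it meets the boundary only inside facets, finitely often in finite time. Almost every trajectory is regular, by the usual argument. The bounce map preserves a finite measure, given on each facet by area times Lebesgue measure on the lines $p+\mathbb R\alpha$. Lower-dimensional faces are hit with probability zero. By Poincaré recurrence, the flight times almost surely have infinite sum.

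*Step 2: orbits converge to the billiard.* Fix a regular trajectory from $(\xi_0,p_0)$, with $\xi_0$ interior. Start an orbit of $H^R$ with energy $E$ at $q=R\xi_0$, $p=p_0+o(1)$. We claim that $q(Rt)/R\to\xi(t)$ locally uniformly, and that the momenta converge away from bounces.

The momentum stays bounded. While $q/R$ stays away from $\partial K$, unused actions have gaps of order $R$. By (2), $p$ then changes by $o(1)$ in time $O(R)$, and $\dot q=\nabla G(p)+o(1)$.

Near a bounce from $p^-$ to $p^--\mu_1\alpha$, the only unused actions that matter are those with $\alpha_{ia}=\alpha$. Hence $p=p^--\mu\alpha+o(1)$. With $u=\alpha(q)-R$, deleting the other unused actions gives
$$F(u,\mu)=E+o(1),\qquad\dot\mu=\partial_uF+o(1),\qquad\dot u=-\partial_\mu F+o(1),$$
where $F$ does not depend on $R$. We have $\partial_uF>0$, and $F\to\infty$ as $u\to\infty$. As $u\to-\infty$, $F$ tends to $G(p^--\mu\alpha)$, together with its $\mu$-derivative.

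Fix a large $U$. Where $u\le-U$, $\mu$ is near $0$ or near $\mu_1$. There $\dot u$ is bounded away from zero, positive in the first case and negative in the second. Where $u\ge-U$, the pair $(u,\mu)$ lies in a compact set on which $\dot\mu$ has a positive lower bound. So the orbit comes in, turns in bounded time and goes out. It spends time $O(\varepsilon R)$ in the layer $u\ge-\varepsilon R$, and leaves it with momentum $p^--\mu_1\alpha+o(1)$. Since the speed is bounded and $\varepsilon$ is arbitrary, the claim follows.

By (8), $T_R/R$ converges along a subsequence. The limit is positive, since the orbit cannot close during its first flight. Thus every regular trajectory is closed.

*Step 3: few trajectories are closed.* Take two closed trajectories with the same cyclic sequence of facets $\alpha_j$, and mark the second by primes. The bounce points and momenta satisfy
$$\xi_j-\xi_{j-1}=t_j\nabla G(p_j),\qquad p_j-p_{j+1}=\mu_j\alpha_j,\qquad\alpha_j(\xi_j)=1,$$
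with $t_j>0$. Summation by parts gives
$$\sum_jt_j\nabla G(p_j)\cdot(p_j'-p_j)=\sum_j\mu_j'-\sum_j\mu_j.$$
If the momenta differ, the left side is negative by strict convexity. Exchanging the two trajectories gives the opposite inequality. So the sequence of facets determines the momenta, and only countably many momenta occur on closed regular trajectories. But $\{G=E\}$ is a sphere of dimension $n-1\ge1$, which contradicts Steps 1 and 2. ∎

### 4.2. Proof of Theorem 1

Suppose that the game has an interior equilibrium and rank two. Each leaf is a plane and $H_c$ is a well. Its nonminimal levels are closed curves without rest points, so they are periodic orbits.

Conversely, suppose that the game cycles. The time average $\bar x$ of a periodic orbit is fully mixed and satisfies $PA\bar x=0$. So an interior equilibrium $x^*$ exists. If $n=0$, every point is at rest. Assume then that $n\ge2$. By Lemma 4 every $H_c$ is $\kappa$-periodic. By Lemma 2(b), so is $G_v$ whenever $N(v)=0$.

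By Lemmas 5 and 7, every vertex $v$ of $\mathcal E$ has $N(v)=L$. The linear independence noted before Lemma 5 then forces every vertex to be pure. The same two lemmas now give $N(v)=L$ at the midpoint of any two vertices.

Hence, for each agent, the actions used at the vertices all have the same form. Since $x^*$ is a convex combination of vertices, these are all of her actions. Thus $z_{ia}=z_{ib}$ for every $z\in L$ and all $i,a,b$. This gives $L=0$, a contradiction. ∎

**Remark 2.** The proof never uses $A^{ii}=0$. It therefore covers a single population with a skew-symmetric payoff matrix of any size. With three or four strategies the rank is at most two, which explains the periodicity theorems of Boone & Piliouras (2019) and Yin et al. (2026).

### 4.3. Charges of Both Signs

**Theorem 8.** *A game with charges of both signs and a unique interior equilibrium does not cycle.*

*Proof.* Here $L=Y$. The only critical point of $\mathcal H$ has the indefinite Hessian $\bigoplus_i\lambda_i\nabla^2h_i^*$. Suppose that the game cycles. By Lemma 3 and analyticity, some $\varphi_\tau$ with $\tau>0$ is the identity on a component $\Sigma$ of a regular level of $\mathcal H$.

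Every orbit in $\Sigma$ has time average $x^*$. Since the speed is bounded, a very large gap would stay large for a whole period. By (2), the corresponding average probability would be smaller than every $x^*_{ia}$. So $\Sigma$ is compact. It encloses a bounded region, inside which $\mathcal H$ has a local extremum. This is impossible. ∎

## 5. Reverse-Engineering a Cycling Game

NBP implement a given conservation law by a sparse game, and aim for a small equilibrium set. We can now describe all implementations that cycle. In this section the charges have one sign, there are at least two agents, and $A^{ii}=0$.

**Theorem 9.** *A game with an interior equilibrium cycles if and only if $\bar A\ne0$ and*
$$\lambda_i\bar A^{ij}=\det(e_i,e_j)\,f_if_j^\top$$
*for some vectors $e_i\in\mathbb R^2$ and $f_i\in\mathbb R^{k_i}$. Moreover:*

*(a) In a cycling game, the edges with $\bar A^{ij}\ne0$ form a complete multipartite graph on the agents they touch.*

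*(b) Every conservation law $\mathcal H$ is implemented by a cycling game.*

*(c) A game with a unique interior equilibrium cycles only if it has two agents with two actions each.*

*Proof.* The skew matrix $\Lambda\bar A$ has rank at most two exactly when it equals $uw^\top-wu^\top$ for some vectors $u,w$. Its diagonal blocks vanish exactly when $u_i$ and $w_i$ are linearly dependent. Writing $(u_i,w_i)=(e_{i1}f_i,e_{i2}f_i)$ gives the formula, and Theorem 1 applies.

For (a), group the agents by the line spanned by $e_i$. For (b), choose pairwise independent $e_i$ and nonzero $f_i\perp x_i^*$, and set $A^{ij}=\lambda_i^{-1}\det(e_i,e_j)f_if_j^\top$. Then $Ax^*=0$ and the rank is two. For (c), uniqueness means that the rank is $d$, so $d=2$. ∎

In NBP's symmetric layered networks, edges join consecutive layers, and $\lambda_iA^{ij}$ depends only on the layers of $i$ and $j$.

**Corollary 10.** *Consider such a network with an interior equilibrium and $\bar A^{ij}\neq0$ on every edge. With two actions per agent, it cycles if and only if it has two or three layers. With two layers and any number of actions, it cycles if and only if its centered base matrix has rank one.*

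*Proof.* Duplicating agents and rescaling rows do not change the rank, so we may keep one agent per layer. With two actions and $l$ layers we get a skew tridiagonal matrix with nonzero off-diagonal entries, whose rank is $2\lfloor l/2\rfloor$. With two layers the rank is twice that of the centered base matrix. ∎

## 6. Discussion

**The regularizers:** Some hypothesis on them is necessary. With the Euclidean regularizer, the dynamics are linear near an interior equilibrium. Two disjoint copies of Matching Pennies then have rank four and an open set of periodic orbits. The exponent $1/3$ in Definition 2 comes from the error bounds in Lemma 5, and we do not know whether it is needed.

**Mixed charges:** Theorem 8 leaves open the games that have charges of both signs and a continuum of equilibria. There $H_c$ can have compact levels without being convex, and our reduction does not apply.

**Between cycles and chaos:** Theorem 1 does not assert chaos at higher rank. For example, two disjoint copies of Matching Pennies are quasi-periodic under replicator dynamics. It also allows null sets of periodic orbits, such as those produced by symmetric initial conditions.

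## 7. Conclusion

For admissible regularizers and charges of one sign, a rank computation decides whether learning around an interior equilibrium is periodic. Symmetry produces cycles exactly when it lowers the rank to two. At any higher rank, almost every orbit fails to close, however the payoffs, charges and regularizers are tuned.
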